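\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Finite-Time Analysis of TD Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-time guarantees of Mitra (2024) for unprojected
\texttt{TD}(0) with linear features and Markovian data: the iterates are bounded in mean square,
and the error contracts at each step up to an $O(\alpha^2\tau)$ term, where $\alpha$ is the
step-size and $\tau$ the mixing time. The standard proofs evaluate the noise $\tau$ steps in the
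past and the contraction in the present. They then need an induction or a backward estimate to
compare the two times. We move half of the contraction into the past together with the noise,
so that no comparison is needed. The move is justified by multiplying out one matrix product,
and boundedness follows from the resulting recursion. The step-size range and the rate are
unchanged, all constants are explicit, and the idea extends to nonlinear stochastic approximation.
\end{abstract}

\section{Introduction}
Temporal-difference (TD) learning~\cite{sutton} estimates the value function of a fixed policy
from one trajectory of a Markov chain. With linear function approximation and suitably decaying
step-sizes, it converges almost surely~\cite{tvr}. Two features make a finite-time analysis harder
than that of stochastic gradient descent with bounded i.i.d.\ noise. The current sample is
correlated with the current iterate, and the resulting bias grows with the iterate, which is not
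known in advance to be bounded. This note handles both features in one short calculation.

\medskip
\textbf{Related Work.} Bhandari, Russo and Singal~\cite{brs} control the correlation by replacing
the iterate $\theta_t$ in the noise term by $\theta_{t-\tau}$, where $\tau$ is a mixing time. They
add a projection step to bound the cost of this replacement. Srikant and Ying~\cite{sy} remove the
projection through a backward estimate, which bounds $\|\theta_t-\theta_{t-\tau}\|$ in terms of the
later iterate $\theta_t$; see~\cite{cm} for a recent exposition of the Lyapunov approach.
Mitra~\cite{mitra} avoids the backward estimate by first proving, through strong induction, that
the iterates are bounded in mean square. That induction has since been reused in~\cite{lsbv}.
Other approaches rely on the Poisson equation~\cite{bmp,cb,lo}, on the exponential stability of
random matrix products~\cite{gl,dmnsw}, or on a multistep Lyapunov function~\cite{wlg}. Each of
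these proofs needs an auxiliary argument or construction before it reaches a bound on the error.
\emph{Can the one-step recursion for the mean-square error be proved directly?}

\medskip
\textbf{Our Contribution.} We show that it can. Let $d_t$ be the mean-square error. The averaged
dynamics decrease $d_t$ by at least $2\alpha\beta d_t$ per step, to first order in $\alpha$, for a
constant $\beta>0$ defined below. We keep half of this decrease and write
\[
d_{t+1}=(1-\alpha\beta)d_t+\alpha\,\E[F_t(\theta_t)],
\]
where $F_t$ contains everything else, including the other half. We then replace $\theta_t$ by
$\theta_{t-\tau}$ in the \emph{whole} of $F_t$. The replacement costs
$O(\alpha\tau)(d_{t-\tau}+\sigma^2)$, where $\sigma$ is the noise level. The half of the contraction
inside $F_t$ contributes $-\beta d_{t-\tau}$. Both refer to the same time, so for
$\alpha\tau\le\beta/50$ the terms in $d_{t-\tau}$ can be dropped, however large $d_{t-\tau}$ is.
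This proves Theorems~1 and~2 of~\cite{mitra} at full strength, in the opposite order. The
contribution is the proof; bounds of this form go back to~\cite{sy}.

\medskip
\textbf{Motivation and Applications.} The analysis of \texttt{TD}(0) is a template for many other
algorithms, so it is useful to know which of its steps can be omitted. In
Section~\ref{sec:applications} we show that the same steps can be omitted for nonlinear stochastic
approximation.

\section{Background on TD Learning}
\label{sec:model}
We work in the setting of~\cite{mitra}. A fixed policy induces a Markov chain $(s_t)$ on a finite
set $\mathcal S$, with transition matrix $P_\mu$ and an arbitrary initial distribution. The rewards
satisfy $|R_\mu(s)|\le\bar r$, and the discount factor is $\gamma\in(0,1)$.

\begin{assumption}\label{ass:chain}
The chain $(s_t)$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be its stationary distribution, and let $D=\operatorname{diag}(\pi)$. The value function
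is approximated by $\hat V_\theta=\Phi\theta$ with $\theta\in\R^K$. The matrix $\Phi$ has full
column rank, and its rows $\phi(s)^\top$ satisfy $\|\phi(s)\|\le1$. Here $\|\cdot\|$ is the
Euclidean norm for vectors and the operator norm for matrices. The eigenvalues of
$\Sigma=\Phi^\top D\Phi$ therefore lie in $(0,1]$. We denote the smallest by $\omega$, and set
\[
\beta\triangleq\omega(1-\gamma)\in(0,1).
\]

\textbf{The \texttt{TD}(0) Algorithm.} Fix $\theta_0\in\R^K$ and a step-size $\alpha>0$. On observing
$X_t=(s_t,s_{t+1},R_\mu(s_t))$, the algorithm sets
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+\alpha g_t(\theta_t),\qquad
g_t(\theta)=g(\theta;X_t)\triangleq
\bigl(R_\mu(s_t)+\langle\gamma\phi(s_{t+1})-\phi(s_t),\theta\rangle\bigr)\phi(s_t).
\end{equation}
Let $\bar g(\theta)$ be the mean of $g_t(\theta)$ when $s_t\sim\pi$ and
$s_{t+1}\sim P_\mu(s_t,\cdot)$. The target $\theta^*$ is the unique zero of $\bar g$ (see
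Lemma~\ref{lem:mono}), that is, the solution of the projected Bellman equation.
Following~\cite{mitra}, we write
\[
d_t\triangleq\E\|\theta_t-\theta^*\|^2,\qquad
\sigma\triangleq\max\{1,\bar r,\|\theta^*\|\},\qquad
B\triangleq10\max\{\|\theta_0-\theta^*\|^2,\sigma^2\},
\]
and use the same notion of mixing time.

\begin{definition}\label{def:mix}
The mixing time $\tau=\tau_\alpha$ is the least integer $\tau\ge1$ such that
$\|\E[g(\theta;X_k)\mid X_0]-\bar g(\theta)\|\le\alpha(\|\theta\|+1)$ for all $k\ge\tau$, all
$\theta$, and all values of $X_0$.
\end{definition}

Under Assumption~\ref{ass:chain} the chain mixes geometrically~\cite[Theorem~4.9]{lp}, so
$\tau_\alpha=O(\log(1/\alpha))$. The step-size conditions below therefore hold for all small
$\alpha$. Each $\theta_t$ takes finitely many values, so all expectations are finite.

\section{Convergence Analysis}
\label{sec:analysis}
We need two elementary lemmas. The first is the classical monotonicity of the mean update
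direction~\cite{tvr,brs}. Its short proof is in the Appendix.

\begin{lemma}\label{lem:mono}
The map $\bar g$ has a unique zero $\theta^*$, and
$\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\beta\|\theta-\theta^*\|^2$ for all $\theta$.
\end{lemma}

For the second, we make the update linear by appending a constant coordinate. To each $\theta$
associate $x=\theta-\theta^*$ and $z=(x,2\sigma)\in\R^{K+1}$, and define $x_t,z_t$ from $\theta_t$ in
the same way. Then $g_t(\theta)=A_tx+b_t$, where
$A_t=\phi(s_t)(\gamma\phi(s_{t+1})-\phi(s_t))^\top$ and $b_t=g_t(\theta^*)$. Since $\|A_t\|\le2$ and
$\|b_t\|\le\bar r+2\|\theta^*\|\le3\sigma$, the update~\eqref{eq:td} reads
\begin{equation}\label{eq:linear}
z_{t+1}=(I+\alpha M_t)z_t,\qquad
M_t\triangleq\begin{pmatrix}A_t&b_t/(2\sigma)\\0&0\end{pmatrix},\qquad
\|M_t\|\le\sqrt{2^2+(3/2)^2}=\tfrac52 .
\end{equation}

\begin{lemma}\label{lem:product}
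Suppose $\alpha\tau\le1/50$, and let $\Gamma$ be a product of at most $\tau$ of the matrices
$I+\alpha M_k$. Then $\|\Gamma^\top Q\Gamma-Q\|\le6\alpha\tau\|Q\|$ for every
$Q\in\R^{(K+1)\times(K+1)}$.
\end{lemma}
\begin{proof}
Multiply out $\Gamma^\top Q\Gamma$. One term is $Q$, and the norms of the others sum to at most
$\bigl((1+\frac52\alpha)^{2\tau}-1\bigr)\|Q\|\le(e^{5\alpha\tau}-1)\|Q\|\le6\alpha\tau\|Q\|$.
\end{proof}

We can now prove the main recursion, with no prior bound on the iterates.

\begin{theorem}[\textbf{One-Step Contraction}]\label{thm:rec}
Suppose that
\begin{equation}\label{eq:step}
\alpha\le\frac{\beta}{50\,\tau}=\frac{\omega(1-\gamma)}{50\,\tau}.
\end{equation}
Then $d_{t+1}\le(1-\alpha\beta)d_t+200\,\alpha^2\tau\sigma^2$ for all $t\ge\tau$.
\end{theorem}
\begin{proof}
Expanding the square in $\|x_{t+1}\|^2=\|x_t+\alpha g_t(\theta_t)\|^2$ gives the identity
\begin{equation}\label{eq:identity}
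\boxed{\,d_{t+1}=(1-\alpha\beta)d_t+\alpha\,\E[F_t(\theta_t)],\qquad
F_t(\theta)\triangleq2\langle x,g_t(\theta)\rangle+\alpha\|g_t(\theta)\|^2+\beta\|x\|^2.\,}
\end{equation}
Since $M_tz=(g_t(\theta),0)$, we have $F_t(\theta)=z^\top Q_tz$, where
\[
Q_t=2M_t+\alpha M_t^\top M_t+\beta\operatorname{diag}(1,\dots,1,0),\qquad
\|Q_t\|\le5+\tfrac18+1 .
\]
Let $u=t-\tau$. By~\eqref{eq:linear}, $z_t=\Gamma z_u$ with $\Gamma$ as in Lemma~\ref{lem:product}.
Hence, on every sample path,
\begin{equation}\label{eq:move}
F_t(\theta_t)=z_u^\top\Gamma^\top Q_t\Gamma z_u\le F_t(\theta_u)+40\alpha\tau\|z_u\|^2 .
\end{equation}
Now condition on $X_0,\dots,X_u$, which determine $\theta_u$. By the Markov property and
Definition~\ref{def:mix}, the conditional mean of $g_t(\theta_u)$ is within
$\alpha(\|\theta_u\|+1)\le\alpha(\|x_u\|+2\sigma)$ of $\bar g(\theta_u)$. So Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:mix}
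\begin{aligned}
\E[F_t(\theta_u)\mid X_0,\dots,X_u]
&\le-2\beta\|x_u\|^2+2\alpha\|x_u\|(\|x_u\|+2\sigma)+\tfrac{25}{4}\alpha\|z_u\|^2+\beta\|x_u\|^2\\
&\le-\beta\|x_u\|^2+10\alpha\|z_u\|^2,
\end{aligned}
\end{equation}
where we used $2a(a+b)\le3(a^2+b^2)$ and $\|z_u\|^2=\|x_u\|^2+4\sigma^2$.
Combining~\eqref{eq:move} and~\eqref{eq:mix}, and then using~\eqref{eq:step},
\[
\E[F_t(\theta_t)]\le-\beta d_u+50\alpha\tau(d_u+4\sigma^2)\le200\,\alpha\tau\sigma^2 .\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Boundedness of Iterates}]\label{thm:bdd}
Under~\eqref{eq:step}, $d_t\le B$ for all $t\ge0$.
\end{theorem}
\begin{proof}
For $t\le\tau$, Lemma~\ref{lem:product} with $Q=I$ gives
$d_t\le\E\|z_t\|^2\le1.12\|z_0\|^2\le0.56B$. For $t\ge\tau$, Theorem~\ref{thm:rec}
and~\eqref{eq:step} give
$d_{t+1}\le(1-\alpha\beta)d_t+\alpha\beta\cdot4\sigma^2\le\max\{d_t,B\}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:bdd} is Theorem~1 of~\cite{mitra}, with its universal constant equal to $C=50$.
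Since $\sigma^2\le B/10$, Theorem~\ref{thm:rec} gives
$d_{t+1}\le(1-\alpha\omega(1-\gamma))d_t+20\alpha^2\tau B$ for $t\ge\tau$, which is Theorem~2
of~\cite{mitra}. As in~\cite{sy}, our additive term does not depend on $\theta_0$.
\end{remark}

Unrolling the recursion bounds both the last iterate and the weighted average used
in~\cite{mitra}. We write $\|v\|_D^2=v^\top Dv$, and give the calculation in the Appendix.

\begin{corollary}\label{cor:rate}
Assume~\eqref{eq:step}. Let $\bar\theta_T=\sum_{t=0}^Tw_t\theta_t$, where the weights
$w_t\propto(1-\alpha\beta/2)^{-t}$ sum to one. For all $T\ge0$,
\[
d_T\le B(1-\alpha\beta)^T+\frac{200\alpha\tau\sigma^2}{\beta},\qquad
\E\|\hat V_{\bar\theta_T}-\hat V_{\theta^*}\|_D^2
\le\frac{2B}{\alpha\beta}e^{-\alpha\beta T/2}+\frac{200\alpha\tau\sigma^2}{\beta}.
\]
\end{corollary}

The second bound implies the estimate from which Theorem~3 of~\cite{mitra} is obtained by tuning
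$\alpha$.

\medskip
\textbf{Comments on the analysis.} The proofs closest to ours are those of~\cite{sy}
and~\cite{mitra}. Both apply the contraction of $\bar g$ at $\theta_t$, which produces a negative
multiple of $d_t$. Both then bound the noise term
$\langle x_t,g_t(\theta_t)-\bar g(\theta_t)\rangle$ separately, which brings in earlier iterates.
The negative term cannot absorb these until they have been controlled. In~\cite{sy}, a forward
bound on $\|\theta_t-\theta_{t-\tau}\|$ is turned into a backward one (Lemma~3 there), and the
noise term is then bounded in terms of $\theta_t$ (Lemma~5). In~\cite{mitra}, a strong induction
is built from a base case (Lemma~2), a displacement bound under the induction hypothesis
(Lemma~3), and a four-term decomposition of the noise (Lemma~4). A second pass through the
recursion then gives the rate.

We apply Lemma~\ref{lem:mono} only at $\theta_{t-\tau}$, and never separate the noise from the mean.
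As a result, the recursion needs no backward estimate, no induction hypothesis and no
decomposition of the noise. Nor does it need a Poisson equation or a modified Lyapunov function.
The only information used about the trajectory is Lemma~\ref{lem:product}, which rests on the same
elementary estimate as the base case of~\cite{mitra}.

The individual tools are not new. Conditioning one mixing time in the past is taken
from~\cite{brs,sy}. Appending a constant coordinate is a standard device, and expanding a short
product around the identity is standard in the study of random matrix
products~\cite{gl,dmnsw}. Wang, Li and Giannakis~\cite{wlg} also bound a drift in terms of the
iterate at the start of a window. Their drift is the change over the entire window, so it
involves samples that have not yet mixed. Ours is the change over the last step alone, which is
why it yields a one-step recursion under~\eqref{eq:step}. What we add is the step of moving the
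whole remainder $F_t$ in~\eqref{eq:identity}, contraction included, to time $t-\tau$.

\section{An Application of the Technique}
\label{sec:applications}
\textbf{Nonlinear Stochastic Approximation.} Linearity made the replacement~\eqref{eq:move} a
single line, but Lipschitz continuity is enough. Consider
$\theta_{t+1}=\theta_t+\alpha g(\theta_t;X_t)$, where $(X_t)$ is a finite, irreducible and aperiodic
Markov chain. Let $\bar g$ be the stationary mean of $g$, and let $\tau$ be as in
Definition~\ref{def:mix}.

\begin{assumption}\label{ass:sa}
There are a zero $\theta^*$ of $\bar g$ and constants $\beta>0$, $L\ge1$ and
$\sigma\ge\max\{1,\|\theta^*\|\}$ such that each $g(\cdot\,;X)$ is $L$-Lipschitz and, for all
$\theta$ and $X$,
\[
\|g(\theta;X)\|\le L(\|\theta\|+\sigma),\qquad
\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\beta\|\theta-\theta^*\|^2 .
\]
\end{assumption}

These are the hypotheses of Theorem~4 of~\cite{mitra}, except that we state explicitly the
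normalization $\sigma\ge\|\theta^*\|$ that its proof uses. Define $g_t$, $x_t$, $d_t$, $B$ and $F_t$
as before.

\begin{theorem}\label{thm:sa}
Suppose Assumption~\ref{ass:sa} holds and $\alpha\le\beta/(50L^2\tau)$. Then $d_t\le B$ for all
$t\ge0$, and $d_{t+1}\le(1-\alpha\beta)d_t+200\,\alpha^2L^2\tau\sigma^2$ for all $t\ge\tau$.
\end{theorem}
\begin{proof}
Since $\|\bar g(\theta)\|\le L\|\theta-\theta^*\|$, we have $\beta\le L$, and so
$\alpha\tau L\le1/50$. Fix $t\ge\tau$, and put $u=t-\tau$, $\rho=\|x_u\|+2\sigma$ and
$\Delta=\max_{u\le k\le t}\|\theta_k-\theta_u\|$. For $u\le k\le t$ we have
$\|g_k(\theta_k)\|\le L(\rho+\Delta)$. Thus $\Delta\le\alpha\tau L(\rho+\Delta)$, and
\begin{equation}\label{eq:delta}
\Delta\le2\alpha\tau L\rho\le\rho/25 .
\end{equation}
In particular, $\|x_t\|\le2\rho$ and $\|g_t(\theta_t)\|\le2L\rho$. Replacing $\theta_t$ by $\theta_u$
therefore changes $\langle x,g_t(\theta)\rangle$ by at most $\Delta\cdot2L\rho+\rho\cdot L\Delta$, and
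changes $\beta\|x\|^2$ by at most $3L\rho\Delta$. Hence
\[
F_t(\theta_t)\le2\langle x_u,g_t(\theta_u)\rangle+\beta\|x_u\|^2+9L\rho\Delta+4\alpha L^2\rho^2 .
\]
As in~\eqref{eq:mix}, the first two terms together have conditional mean at most
$-\beta\|x_u\|^2+2\alpha\rho^2$. Using~\eqref{eq:delta} and $\rho^2\le2(\|x_u\|^2+4\sigma^2)$, we get
\[
\E[F_t(\theta_t)]\le-\beta d_u+48\alpha\tau L^2(d_u+4\sigma^2)\le200\,\alpha\tau L^2\sigma^2 .
\]
The recursion now follows from~\eqref{eq:identity}, and it gives $d_{t+1}\le\max\{d_t,4\sigma^2\}$
for $t\ge\tau$. For $k\le\tau$, inequality~\eqref{eq:delta} with $u=0$ gives
$\|x_k\|\le1.12\max\{\|x_0\|,\sigma\}$, so $d_k\le B$.
\end{proof}

\section{Conclusion}
The mean-square recursion for unprojected \texttt{TD}(0) follows from one identity, one expansion
of a matrix product, and one use of mixing. Stability needs no separate argument, because the
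contraction and the error that it absorbs are evaluated at the same time. As
in~\cite{sy,mitra}, the step-size condition involves both $\tau$ and $\omega$; see~\cite{lsbv,lo}
for schedules that need less prior knowledge. We have not treated the delayed updates discussed
informally in~\cite{mitra}, and it would be interesting to know how far their analysis can be
shortened in the same way.

\appendix
\section{Omitted Proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:mono}.} We follow~\cite{brs}. Let $s\sim\pi$ and
$s'\sim P_\mu(s,\cdot)$. The map $\bar g$ is affine, with linear part
$\bar A=\E[\phi(s)(\gamma\phi(s')-\phi(s))^\top]$. For $x\in\R^K$, the variables
$v=\langle\phi(s),x\rangle$ and $v'=\langle\phi(s'),x\rangle$ have the same law, so
$\E[vv']\le\E[v^2]=x^\top\Sigma x$ by Cauchy--Schwarz. Therefore
\[
x^\top\bar Ax=\gamma\E[vv']-\E[v^2]\le-(1-\gamma)\,x^\top\Sigma x\le-\beta\|x\|^2 .
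\]
So $\bar A$ is invertible, $\bar g$ has a unique zero $\theta^*$, and
$\bar g(\theta)=\bar A(\theta-\theta^*)$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:rate}.} For $t\le\tau$ we have
$(1-\alpha\beta)^t\ge1-\alpha\beta\tau\ge0.98$, so $d_t\le0.56B\le B(1-\alpha\beta)^t$. Iterating
Theorem~\ref{thm:rec} from time $\tau$ gives the first bound. For the second, put
$q=1-\alpha\beta/2$. Then $w_t\le q^{T-t}$ and $1-\alpha\beta\le q^2$, so
\[
\sum_{t=0}^Tw_t(1-\alpha\beta)^t\le\sum_{t=0}^Tq^{T+t}\le\frac{q^T}{1-q}
\le\frac{2}{\alpha\beta}e^{-\alpha\beta T/2}.
\]
Finally, $\|\Sigma\|\le1$ and Jensen's inequality give
$\E\|\hat V_{\bar\theta_T}-\hat V_{\theta^*}\|_D^2\le\sum_{t=0}^Tw_td_t$, and we apply the first bound
to each $d_t$. \qed

\begin{thebibliography}{99}
\bibitem{sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3:9--44, 1988.

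\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with
function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.

\bibitem{brs} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference
learning with linear function approximation. In \emph{Conference on Learning Theory}, 2018.
arXiv:1806.02450.

\bibitem{sy} R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic approximation
and TD learning. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.00923.

\bibitem{cm} Z.~Chen and S.~T. Maguluri. Non-asymptotic convergence of stochastic iterative
algorithms: A Lyapunov framework. arXiv:2605.31309, 2026.

\bibitem{mitra} A.~Mitra. A simple finite-time analysis of TD learning with linear function
approximation. arXiv:2403.02476, 2024. Also in \emph{IEEE Transactions on Automatic Control},
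pp.~1388--1394, 2025. Statement numbers refer to the arXiv version.

\bibitem{lsbv} Y.~Li, M.~Schmidt, R.~Babanezhad, and S.~Vaswani. Towards parameter-free temporal
difference learning. arXiv:2603.02577, 2026.

\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and
Stochastic Approximations}. Springer, 1990.

\bibitem{cb} S.~Chandak and V.~S. Borkar. A concentration bound for TD(0) with function
approximation. \emph{Stochastic Systems}, 16(1):44--60, 2026.

\bibitem{lo} W.-C. Lee and F.~Orabona. A single stepsize suffices for unprojected linear TD(0):
Simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.

\bibitem{gl} L.~Guo and L.~Ljung. Exponential stability of general tracking algorithms.
\emph{IEEE Transactions on Automatic Control}, 40(8), 1995.

\bibitem{dmnsw} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T. Wai. On the stability of
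random matrix product with Markovian noise: Application to linear stochastic approximation and
TD learning. In \emph{Conference on Learning Theory}, 2021. arXiv:2102.00185.

\bibitem{wlg} G.~Wang, B.~Li, and G.~B. Giannakis. A multistep Lyapunov approach for finite-time
analysis of biased stochastic approximation. arXiv:1909.04299, 2019.

\bibitem{lp} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition.
American Mathematical Society, 2017.
\end{thebibliography}
\end{document}
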